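# Optimal Adaptive Poisoning of Multi-Round Learning Protocols

Claude

*Autonomous unpublished manuscript*

*Abstract*—In federated learning, $n$ clients send messages over many rounds, and an attacker who watches the run may take over clients as it proceeds. We determine exactly how much harm $k$ such corruptions are guaranteed to cause. If an undesirable outcome has probability $\Pr[\mathrm{Poi}(x)\ge n]$ in an honest run, then an attacker who previews each message can raise its probability to $\Pr[\mathrm{Poi}(x)\ge n-k]$. This holds for every protocol with public messages, whatever the number of rounds, and it cannot be improved for any $n$, $k$ or $x$. We also give a polynomial-time attack that raises probability $\mu$ to $1-\delta$ with $O(\sqrt{n\log(2/(\mu\delta))})$ corruptions. Finally, an attacker without preview can always give one of two complementary outcomes probability $\Phi(ck/\sqrt n)$, where $\Phi$ is the normal distribution function. This proves the conjecture of Ben-Or and Linial that majority is optimal against adaptive corruptions, up to a constant factor and with no logarithmic loss.

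*Index Terms*—Data poisoning, Federated learning, Adaptive adversaries, Collective coin flipping, Real-rooted polynomials.

## I. Introduction

Training a model across many clients [1] exposes it to any client that misbehaves, and many aggregation rules, such as [2], have been designed to limit the damage. A complementary line of work asks what an attacker can achieve against *every* learning algorithm. Mahloujifar, Mahmoody and Mohammed [3] showed that $k$ of $n$ clients, chosen before training, can raise the probability of any bad outcome from $\mu$ to $\mu^{1-k/n}$. Attackers who decide during the run are much stronger. Etesami, Mahloujifar and Mahmoody [4], improving on [5], showed that replacing $O(\sqrt{R\log(1/(\mu\delta))})$ out of $R$ messages raises the probability to $1-\delta$. Etesami, Gao, Mahloujifar and Mahmoody [6] treated smaller budgets and found the exact trade-off when each message is a uniform bit. These adaptive attacks pay for each message. If all clients speak in $n$ or more rounds, their budgets exceed the number of clients.

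The same question has a long history in collective coin flipping. Ben-Or and Linial [7] conjectured in 1985 that no protocol resists adaptive corruptions better than majority, which $k$ corruptions bias by order $k/\sqrt n$. This was proved when each party sends one uniform bit [8]. It was later proved up to polylogarithmic factors for symmetric one-round protocols [9] and for protocols with one message per party [10]. A single corruption in the latter setting was studied in [11]. Haitner and Karidi-Heller [12] handled parties that speak many times, showing that $\sqrt n\,\mathrm{polylog}(n)$ corruptions force some outcome with probability $1-o(1)$. To our knowledge, this is the best previous result for many rounds. It leaves open the logarithmic factor, the optimal decay of the error, and the effect of budgets below $\sqrt n$.

We settle these questions for any number of rounds and any message length. Our contributions are the following.

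- We find the **exact** worst-case success probability of an attacker who previews each message, for every $n$, $k$ and $\mu$ (Theorem 1). The extremal protocols are relays, and for large $n$ they withstand twice as many targeted corruptions as majority.
- We give an attack that runs in **polynomial time**, needs only to simulate the honest protocol, and has a budget independent of the number of rounds (Theorem 2).
- For attackers **without preview**, we show that majority is optimal up to a constant factor in the budget, from a single corruption up to linearly many (Theorem 3).

Section II describes the learning task and the relay example. Section III defines the attackers, and Section IV contains the analysis. Section V illustrates the bounds.

## II. Multi-round learning task

A *protocol* among $n$ clients is a finite rooted tree whose nodes are public histories. At an internal node $h$, a client $i(h)$ sends a message $m$ drawn from a distribution $P(\cdot|h)$, and the history becomes $hm$. The tree contains only messages of positive probability, which we call *valid*. The leaves are *transcripts*, and the trained model is a function of the transcript. A *target* is a set $A$ of transcripts, for instance those whose model misclassifies a given test point. We write $\mu=P(A)$.

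This is the full-information model used in [12], with messages sent one at a time. It allows clients to hold independent private data and randomness. In that case $P(\cdot|h)$ is the conditional law of the next message given the history. An uncorrupted client has this same conditional law under attack, since the attacker learns about its private state only through its messages.

Any randomness of the server is treated as a public seed, fixed in advance, and probabilities are conditional on it. Some such assumption is necessary, because a trusted server could otherwise decide the outcome with its own coin.

**Example 1 (Relay validation).** A model has error rate $q$ on every client's data. Client 1 tests it on fresh examples, sending $0$ after each correct prediction, until it finds an error and sends $1$. Client 2 then does the same, and so on. The model is discarded if all $n$ clients find an error within a total of $R$ tests. If $A$ is the event that the model is discarded, then
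$$\mu=\Pr[\mathrm{Bin}(R,q)\ge n].$$

## III. Corrupting clients to reach the target

An attacker with budget $k$ observes the history and may corrupt at most $k$ clients. Once a client is corrupted, the attacker chooses its messages. An *adaptive* attacker must decide whether to corrupt the speaker before the message is drawn. A *strongly adaptive* attacker [9] previews the message, and may then corrupt the speaker and replace it. All attacks in this paper send only valid messages.

Consider a strongly adaptive attacker who wants the run to end in $A$. Let $f(h)=1-P(A|h)$. Let $f_S(h)$ be the least probability of missing $A$ from $h$, using valid messages, when the clients in $S$ are already corrupted. At a leaf, $f_S=f$. At an internal node with speaker $i$,
$$
f_S(h)=\begin{cases}
\min_m f_S(hm), & i\in S,\\
\mathbb E_m\, f_S(hm), & i\notin S,\ |S|=k,\\
\mathbb E_m\min\{f_S(hm),\,f_{S\cup i}(h)\}, & i\notin S,\ |S|<k.
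\end{cases}\tag{1}
$$
If $f(h)\in\{0,1\}$, then $f_S(h)=f(h)$ for every $S$.

For $\mu\in(0,1)$, let $V(n,k,\mu)$ be the infimum, over all protocols and targets with $P(A)=\mu$, of the best success probability of a strongly adaptive attacker. Define $x_\mu>0$ by
$$\Pr[\mathrm{Poi}(x_\mu)\ge n]=\mu .\tag{2}$$

The relay bounds $V$ from above. Draw the $R$ test results in advance, one per time step. Each client sends at most one $1$, so corrupted clients contribute at most $k$ ones. The attacker can therefore succeed only if at least $n-k$ of the test results are errors. Choose $q$ so that $P(A)=\mu$, and let $R\to\infty$. Then $Rq\to x_\mu$, and the Poisson limit theorem gives
$$V(n,k,\mu)\le \Pr[\mathrm{Poi}(x_\mu)\ge n-k].\tag{3}$$
We show next that no protocol does better.

## IV. Existence of optimal attacks

### A. Tracking failure probabilities with real-rooted functions

Suppose that the limiting relay has time $x$ left, and that each client $i$ is independently excused from its turn with probability $b_i$. The target is then missed with probability
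$$\Pr\Big[\mathrm{Poi}(x)+\sum_i\mathrm{Bern}(b_i)<n\Big].\tag{4}$$
We will follow an arbitrary protocol by updating a state $(x,b)$ so that (4) always equals $f(h)$. An influential client may force $b_i>1$, where (4) has no probabilistic meaning. We therefore extend (4) algebraically and establish the positivity properties that survive.

Let $\mathcal P$ be the class of functions
$$p(t)=e^{-xt}\prod_i(1-b_it),\qquad x>0,\quad b_i\ge0,$$
with any finite number of factors. Write $p_j=(-1)^jp^{(j)}$. Let $\tau_j=\tau_j(p)$ be the least positive zero of $p_j$, or $\infty$ if there is none.

If $p$ has $d$ zeros, counted with multiplicity, then $e^{xt}p_1(t)$ is a polynomial of degree $d$. Rolle's theorem, together with $p(\infty)=0$, places all its zeros in $[\tau_0,\infty)$. Also $p_1(0)=x+\sum_i b_i>0$. By induction,
$$p_j(0)>0,\qquad p_j/p_j(0)\in\mathcal P,\qquad \tau_0\le\tau_1\le\tau_2\le\cdots,$$
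and the $\tau_j$ are either all finite or all infinite.

For any smooth $p$ and $\ell\ge1$, define
$$F_\ell[p](t)=\sum_{j<\ell}\frac{t^jp_j(t)}{j!},\qquad\text{so that}\qquad F_\ell[p]'(t)=-\frac{t^{\ell-1}p_\ell(t)}{(\ell-1)!}.\tag{5}$$
When all $b_i\le1$, the number $F_n[p](1)$ equals (4). We call $p\in\mathcal P$ *$\ell$-admissible* if $\tau_{\ell-1}>1$ and $F_\ell[p](1)>0$.

*Proposition 1:* Let $p\in\mathcal P$ and $\ell\ge1$.

(a) If $\tau_{\ell-1}<\infty$, then $F_\ell[p](\tau_{\ell-1})\le0$.

(b) If $p$ is $(\ell+1)$-admissible, then $p_1/p_1(0)$ is $\ell$-admissible.

(c) No $\tau_j$ decreases when a factor of $p$ is deleted, or when $x$ is lowered to another positive value.

**Proof** Write $F_\ell=F_\ell[p]$.

(a) We have $F_1(\tau_0)=p(\tau_0)=0$. By (5), $F_\ell$ is nonincreasing on $[0,\tau_\ell]$. Since $p_\ell(\tau_\ell)=0$, induction gives
$$F_{\ell+1}(\tau_\ell)=F_\ell(\tau_\ell)\le F_\ell(\tau_{\ell-1})\le0 .$$

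(b) Let $G_\ell=F_\ell[p_1]$. Since $\tau_{\ell-1}(p_1)=\tau_\ell>1$, it suffices to show that $G_\ell(1)>0$. This is immediate if the $\tau_j$ are infinite, so suppose they are finite. By (a) applied to $p_1/p_1(0)$, each $G_j$ has a first zero $\sigma_j\in(0,\tau_j]$. We claim that
$$F_{j+1}(\sigma_j)\le0\qquad\text{for all } j\ge1.\tag{6}$$
By (5), $F_{j+1}'=tG_j'/j$. Integration by parts gives
$$F_{j+1}(\sigma_j)=1-\frac1j\int_0^{\sigma_j}G_j ,$$
so (6) is equivalent to $\int_0^{\sigma_j}G_j\ge j$.

For $j=1$ we have $\sigma_1=\tau_1$, and (6) follows from (a). Assume (6) for $j$. We have $G_{j+1}=G_j-F_{j+1}'$, and $F_{j+1}'\le0$ on $[0,\sigma_j]$. Hence $\sigma_{j+1}\ge\sigma_j$ and
$$\int_0^{\sigma_{j+1}}G_{j+1}\ \ge\ \int_0^{\sigma_j}G_{j+1}\ =\ \int_0^{\sigma_j}G_j+1-F_{j+1}(\sigma_j)\ \ge\ j+1 .$$
This proves (6).

If $p$ is $(\ell+1)$-admissible, then $F_{\ell+1}$ is nonincreasing on $[0,1]$ and positive at $1$. So (6) forces $\sigma_\ell>1$, which gives $G_\ell(1)>0$.

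(c) Let $p=(1-\beta t)q$ with $q\in\mathcal P$, and suppose $\tau=\tau_j(q)$ is finite. For $j=0$ we have $p(\tau)=0$. For $j\ge1$,
$$p_j=(1-\beta t)q_j+j\beta q_{j-1}.$$
The function $q_{j-1}$ is nonincreasing on $[0,\tau]$ and vanishes at $\tau_{j-1}(q)\le\tau$. Thus $p_j(\tau)\le0$. In both cases $\tau_j(p)\le\tau$.

For $p=e^{-ct}q$ with $c>0$, apply this repeatedly to $(1-ct/N)^Nq$. Its $j$th derivative has a zero in $[0,\tau]$ and converges uniformly there to that of $p$ as $N\to\infty$. Hence $p_j$ also has a zero in $[0,\tau]$. $\square$

### B. Constructing the optimal attack

Fix $0\le k<n$. A *state* is a point $s=(x,b_1,\dots,b_n)\in[0,\infty)^{n+1}$, with associated function $p^s(t)=e^{-xt}\prod_i(1-b_it)$. It is *admissible* if $x>0$ and $p^s$ is $n$-admissible. Define
$$\varphi(s)=F_n[p^s](1),\qquad \Psi(s)=F_{n-k}[p^s_k](1).$$
For admissible $s$, (5) gives $0<\varphi(s)<1$, and $k$ applications of Proposition 1(b) give $\Psi(s)>0$.

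The next proposition updates the state after one message. Its proof reveals the message gradually in order of quantile, a device from the martingale constructions of Dubins and Gilat [13] and Azéma and Yor [14].

*Proposition 2:* Let $s$ be admissible and let $i$ be a client. Let $\xi$ be a random variable with finitely many values in $[0,1]$ and mean $\varphi(s)$. There is a random state $\tilde s$, coupled with $\xi$ and differing from $s$ only in $x$ and $b_i$, such that $\tilde x\le x$, $\varphi(\tilde s)=\xi$, and
$$\mathbb E\big[\zeta(\tilde x)+\tilde b_i\,\zeta'(\tilde x)\big]=\zeta(x)+b_i\,\zeta'(x)\qquad\text{for all }\zeta\in C^1[0,x].\tag{7}$$
Moreover, almost surely:

- if $0<\xi<1$, then $\tilde s$ is admissible;
- if $\xi=0$, then $\Psi(\tilde s)\ge0$;
- if $\xi=1$, then $\tilde x=\tilde b_i=0$.

**Proof** Let $s(y,\beta)$ be $s$ with $(x,b_i)$ replaced by $(y,\beta)$. Then
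$$p^{s(y,\beta)}=(1+\beta\,\partial_y)\,p^{s(y,0)}.\tag{8}$$
Setting $g(y)=\varphi(s(y,0))$, we obtain $\varphi(s(y,\beta))=g(y)+\beta g'(y)$.

The function $p^{s(0,0)}$ is a polynomial of degree less than $n$, so Taylor's formula gives $g(0)=1$. With $q=p^{s(y,0)}$, a telescoping sum gives
$$g'(y)=F_n[-tq](1)=-\frac{q_{n-1}(1)}{(n-1)!}.$$
For $0<y\le x$, Proposition 1(c) gives $\tau_{n-1}(q)>1$, and so $g'(y)<0$. Thus $g$ maps $[0,x]$ decreasingly onto $[g(x),1]$, and $g(x)\ge\varphi(s)>0$.

We first show that $s(y,\beta)$ is admissible whenever $0<y\le x$ and $\varphi(s(y,\beta))>0$. For $p=p^{s(y,\beta)}$ we can write
$$e^{yt}p_{n-1}(t)/p_{n-1}(0)=\prod_{l=1}^n(1-c_lt),\qquad c_l\ge0 .$$
Thus $1/\tau_{n-1}=\max_l c_l$ is the largest root of a real-rooted monic polynomial whose coefficients are continuous in $\beta$. It is therefore continuous in $\beta$, and it is below $1$ at $\beta=0$. If it equaled $1$ at some $\beta_0\le\beta$, Proposition 1(a) would give $\varphi(s(y,\beta_0))\le0$. This is impossible, since $\varphi$ decreases in $\beta$.

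If instead $0<y\le x$ and $\varphi(s(y,\beta))=0$, then $\beta>0$ and $s(y,\beta)$ is a limit of admissible states. Hence $\Psi(s(y,\beta))\ge0$.

We now construct $\tilde s$. Write $\xi=\Xi(u)$, where $u$ is uniform on $(0,1)$ and $\Xi$ is a nonincreasing step function. Put
$$H(u)=\frac1u\int_0^u\Xi,\qquad y(u)=g^{-1}\big(\max\{H(u),g(x)\}\big),\qquad \beta(u)=\frac{\Xi(u)-g(y(u))}{g'(y(u))},$$
with $\beta(u)=0$ when $y(u)=0$. Since $\Xi\le H\le g(y)$, we have $\beta\ge0$. Apart from finitely many $u$, we have $y(u)=0$ exactly when $\Xi(u)=1$. The state $\tilde s=s(y(u),\beta(u))$ therefore has all the required properties except possibly (7).

The function $H$ is continuous and nonincreasing, with $H(1)=\varphi(s)\le g(x)$. So $\{H>g(x)\}$ is an interval $(0,u_0)$, possibly empty, and $\int_0^{u_0}\Xi=u_0g(x)$.

On this interval $g(y)=H$, and the identity $uH'=\Xi-H$ gives $\beta=uy'$ off a finite set. The function $y$ is continuous, monotone and continuously differentiable off a finite set, so it is absolutely continuous. Consequently
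$$\int_0^{u_0}\big[\zeta(y)+\beta\zeta'(y)\big]du=\int_0^{u_0}\big(u\,\zeta(y(u))\big)'du=u_0\,\zeta(x).$$
On $(u_0,1)$ we have $y=x$, and
$$\int_{u_0}^1\beta\,du=\frac{\varphi(s)-g(x)}{g'(x)}=b_i .$$
Adding the contributions of the two intervals proves (7). $\square$

We use the state to weight the sets of clients that the attacker might hold. For $|S|\le k$, let
$$w_S(s)=\frac{k!}{(k-|S|)!}\,x^{k-|S|}\prod_{j\in S}b_j .$$
Leibniz's rule gives $\sum_Sw_S(s)=p^s_k(0)$. We claim that for every history $h$ and every admissible $s$ with $\varphi(s)=f(h)$,
$$\sum_{|S|\le k}w_S(s)\,f_S(h)\le\Psi(s).\tag{9}$$

We argue by induction on the height of $h$. Since $0<f(h)<1$, the node $h$ is internal. Let $i$ be its speaker, draw $m\sim P(\cdot|h)$, and apply Proposition 2 to $\xi=f(hm)$. Write $w_S=w_S(s)$ and $\tilde w_S=w_S(\tilde s)$. Almost surely,
$$\sum_S\tilde w_S\,f_S(hm)\le\Psi(\tilde s).\tag{10}$$
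There are three cases to check.

- If $0<\xi<1$, then (10) is the induction hypothesis.
- If $\xi=0$, the left side is zero and the right side is nonnegative.
- If $\xi=1$, the left side is $p_k^{\tilde s}(0)$. Here $p_k^{\tilde s}$ is a polynomial of degree less than $n-k$, so Taylor's formula gives equality.

Next, pair each set $S\not\ni i$ having $|S|<k$ with $S\cup i$. Since $\tilde x\le x$, we have $\tilde w_S\le w_S$. Applying (7) to $\zeta(y)=w_S(s(y,0))$ gives
$$\mathbb E[\tilde w_S+\tilde w_{S\cup i}]=w_S+w_{S\cup i}.$$
By (1), it follows that
$$
\begin{aligned}
w_Sf_S(h)+w_{S\cup i}f_{S\cup i}(h)
&\le\mathbb E\big[\tilde w_Sf_S(hm)+(w_S-\tilde w_S+w_{S\cup i})f_{S\cup i}(h)\big]\\
&=\mathbb E\big[\tilde w_Sf_S(hm)+\tilde w_{S\cup i}f_{S\cup i}(h)\big]\\
&\le\mathbb E\big[\tilde w_Sf_S(hm)+\tilde w_{S\cup i}f_{S\cup i}(hm)\big].
\end{aligned}
$$
The unpaired sets have $i\notin S$ and $|S|=k$. For them $\tilde w_S=w_S$, and so $w_Sf_S(h)=\mathbb E[\tilde w_Sf_S(hm)]$.

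Summing over all sets and using (10), we bound the left side of (9) by $\mathbb E\Psi(\tilde s)$. By (8), and by (7) with $\zeta(y)=\Psi(s(y,0))$, this expectation equals $\Psi(s)$. This proves (9).

At the root, take $s=(x_\mu,0,\dots,0)$. This state is admissible, and $\varphi(s)=1-\mu$. Its only nonzero weight is $w_\emptyset=x_\mu^k$, while $\Psi(s)=x_\mu^k\Pr[\mathrm{Poi}(x_\mu)<n-k]$. So (9) reads
$$f_\emptyset(\mathrm{root})\le\Pr[\mathrm{Poi}(x_\mu)<n-k].$$
When $k=n$, the attacker succeeds with certainty. Together with (3), this establishes our main result.

*Theorem 1:* For all integers $0\le k\le n$ and all $\mu\in(0,1)$,
$$V(n,k,\mu)=\Pr[\mathrm{Poi}(x_\mu)\ge n-k].$$
In particular, in every protocol with $P(A)=\mu$, a strongly adaptive attacker with budget $k$ reaches $A$ with at least this probability.

*Corollary 1:*

(a) If $\mu$ is fixed, $n\to\infty$ and $k/\sqrt n\to z$, then $V(n,k,\mu)\to\Phi(\Phi^{-1}(\mu)+z)$.

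(b) Any budget $k\ge\sqrt{2n\ln(1/\mu)}+\sqrt{2n\ln(1/\delta)}$ suffices to reach $A$ with probability at least $1-\delta$.

(c) If $k<n$ and no strongly adaptive attacker reaches $A$ with probability above $1/2$, then $\mu\le e^k(1-k/n)^n$.

**Proof** Part (a) follows from the central limit theorem. For the others we use the Chernoff bounds
$$\Pr[\mathrm{Poi}(n-a)\ge n]\le e^a(1-a/n)^n\le e^{-a^2/(2n)},\qquad \Pr[\mathrm{Poi}(y)\le y-a]\le e^{-a^2/(2y)}.$$
In (b) we may assume $k<n$. The first bound gives $x_\mu\ge y:=n-\sqrt{2n\ln(1/\mu)}$. The second then gives $\Pr[\mathrm{Poi}(y)<n-k]\le\delta$.

For (c), a Poisson variable with integer mean is at least its mean with probability above $1/2$. Hence $x_\mu\le n-k$, and the first bound applies with $a=k$. $\square$

### C. Computing an attack in polynomial time

Solving (1) may take exponential time. We now give a feedback rule that keeps two numbers per client and steers the transcript to any prescribed law. It is an interactive version of Marton's coupling [15]. The idea of hiding a corrupted client's behavior in a mixture with honest behavior is taken from [12]. Here we make that mixture exact.

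Let $\rho(m|h)>0$ satisfy $\sum_mP(m|h)\rho(m|h)=1$, and let $Q$ be the law of transcripts with transition probabilities $P(m|h)\rho(m|h)$. Let $L_i(h)$ be the product of the ratios $\rho$ over the messages of client $i$ in $h$. Then $L=\prod_iL_i$ is the density of $Q$ with respect to $P$. Let $I_i(h)$ be the minimum of $L_i$ over all prefixes of $h$.

The attacker keeps $L_i$ and a number $a_i$, both initially $1$. When client $i$ speaks, the new value of $a_i$ is given by one of the rules
$$\tilde a_i(m)=\min\{a_i,\ L_i\,\rho(m|h)\},\tag{11}$$
$$\tilde a_i(m)=\min\{a_i,\ L_i\min_{m'}\rho(m'|h)\}.\tag{12}$$
An uncorrupted speaker's message $m$ is let through with probability $\tilde a_i(m)/a_i$. Otherwise the speaker is corrupted. A corrupted speaker, including one just corrupted, sends $m$ with probability proportional to
$$P(m|h)\big(L_i\,\rho(m|h)-\tilde a_i(m)\big).\tag{13}$$
Both numbers are then updated using the delivered message. Rule (11) needs preview. Rule (12) does not, because its value is independent of $m$.

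*Proposition 3:* Under either rule, the probability of reaching $h$ with corrupted set $S$ is
$$P(h)\prod_{j\notin S}a_j\prod_{j\in S}(L_j-a_j).\tag{14}$$
Thus the transcript has law $Q$, and given the history, the clients are corrupted independently with probabilities $1-a_j/L_j$.

Further, let $D>0$ and $\theta=\sqrt{D/n}$. Suppose that rule (11) is used, or that rule (12) is used and $\rho\ge e^{-\theta}$ everywhere. Then, at the end of the run,
$$\Pr\big[\,|S|>7\sqrt{nD}\ \text{ and }\ L\le e^D\,\big]\le e^{-D}.\tag{15}$$

**Proof** In one step, only the speaker's factor in (14) changes. The weight $a_i$ of being uncorrupted becomes $P(m|h)\tilde a_i(m)$. After the corruption decision, the weight of being corrupted is
$$(L_i-a_i)+(a_i-\mathbb E_m\tilde a_i)=L_i-\mathbb E_m\tilde a_i .$$
This is the normalizing constant of (13), so (14) follows by induction.

For (15) we may assume $D\le n$, since $|S|\le n$. Consider the Azéma–Yor type processes [14]
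$$Z_i=\frac{L_i+I_i}{2\sqrt{I_i}}=\sqrt{L_i}\,\cosh\frac{d_i}2,\qquad d_i=\ln\frac{L_i}{I_i}.$$
When $L_i$ changes to $\tilde L_i$, the new value of $Z_i$ is at most $(\tilde L_i+I_i)/(2\sqrt{I_i})$. This is an equality if $\tilde L_i\ge I_i$, and is the arithmetic–geometric mean inequality otherwise. Under $P$, each $L_i$ is a martingale, and only one of them changes at a time. Hence $\prod_iZ_i$ is a supermartingale, and
$$\mathbb E_P\Big[\sqrt L\,\prod_i\cosh(d_i/2)\Big]\le1.\tag{16}$$

Put $u_i=\min\{1,d_i\}$. Both rules give $a_i\ge e^{-\theta}I_i$, so $1-a_i/L_i\le\theta+u_i$. Also,
$$\theta u_i\le\frac{9\theta^2}{4}+\frac{u_i^2}{9},\qquad \frac{u_i^2}{9}\le\ln\Big(1+\frac{u_i^2}{8}\Big)\le\ln\cosh\frac{d_i}{2}.$$
Conditional independence therefore gives, for each transcript $h$,
$$\mathbb E\big[(1+\theta)^{|S|}\,\big|\,h\big]\le\exp\Big(\theta\sum_i(\theta+u_i)\Big)\le e^{13D/4}\prod_i\cosh(d_i/2).$$
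On the event $L\le e^D$ we have $L\le e^{D/2}\sqrt L$. By (16),
$$\mathbb E\big[(1+\theta)^{|S|}\mathbf 1\{L\le e^D\}\big]\le e^{15D/4}.$$
Since $\theta\le1$, we have $(1+\theta)^{7\sqrt{nD}}\ge2^{7D}\ge e^{19D/4}$. Markov's inequality gives (15). $\square$

The proof is unchanged if the tree also contains public random moves, which have no speaker and have ratio $1$.

*Theorem 2:* Suppose a protocol has at most $R$ messages. Suppose the attacker can sample from $P(\cdot|h)$ at every history and test transcripts for membership in $A$. Given $0<\mu\le P(A)$ and $\delta\in(0,1)$, a strongly adaptive attacker reaches $A$ with probability at least $1-\delta$ using at most
$$7\sqrt{n\ln\frac{6}{\mu\delta}}$$
corruptions. It uses $\mathrm{poly}(n,R,1/\mu,1/\delta)$ samples, tests and arithmetic operations.

**Proof** Let $\varepsilon=\mu\delta/9$, $\gamma=1/(3R)$ and $v(h)=\varepsilon+P(A|h)$.

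At each history, form a list $m_1,\dots,m_N$ of independent samples from $P(\cdot|h)$. If the speaker is uncorrupted, use its proposed message as the entry at a uniformly random position. For each entry, simulate $N$ honest completions, and let $\hat v_j$ be $\varepsilon$ plus the fraction that end in $A$.

Given the list and the estimates, the position of the proposal is uniform. We may therefore regard the list and estimates as a public random move, after which the speaker sends a uniform index $j$. Apply rule (11) to this index with $\rho_j=N\hat v_j/\sum_l\hat v_l$.

Call a step *accurate* if every $\hat v_j$ is within a factor $e^\gamma$ of $v(hm_j)$, and the average of the $v(hm_j)$ is within a factor $e^\gamma$ of $v(h)$. Since $v\ge\varepsilon$, Hoeffding's inequality bounds the probability of an inaccurate step by $2(N+1)e^{-N\gamma^2\varepsilon^2/2}$. Public moves have the same conditional law under $Q$ as under $P$. So for a polynomial $N$, all steps are accurate with $Q$-probability at least $1-\delta/3$.

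If all steps are accurate, the ratios telescope to give
$$L\le e^{3\gamma R}\,\frac{v(\text{transcript})}{v(\text{root})}\le\frac{e\,(\varepsilon+\mathbf 1_A)}{\mu}.$$
Hence accurate runs outside $A$ have $Q$-probability at most $e\varepsilon/\mu\le\delta/3$. Accurate runs also satisfy $L\le e^D$ for $D=\ln(6/(\mu\delta))$. By (15), accurate runs that exceed the budget have probability at most $\delta/6$. Abandoning the attack when the budget would be exceeded leaves a total failure probability below $\delta$. $\square$

### D. Attacks without preview

Without preview, the attacker cannot always choose the direction of the attack. Suppose each client sends one bit, equal to $1$ with probability $2^{-1/n}$, and $A$ is the event that all bits are $1$. Then $k$ adaptive corruptions raise its probability only from $1/2$ to $2^{-(n-k)/n}$. The appropriate goal is therefore to favor either $A$ or its complement.

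As in [10], [12], we distinguish protocols that can be pushed away from $A$ by a few large steps from those that cannot. A single value function will make this distinction without any logarithmic loss.

Fix $\delta\in(0,1)$, and set $\eta=\delta/2$, $D=\ln(4/\delta)$ and $\theta=\sqrt{D/n}$. Define $v=\mathbf 1_A+\eta^2$ at the leaves, and at internal nodes let
$$v(h)=\min\Big\{\mathbb E_m\,v(hm),\ e^\theta\min_mv(hm)\Big\}.\tag{17}$$

Suppose first that $v(\mathrm{root})\le\eta$. Whenever the second term in (17) is smaller, the attacker corrupts the speaker if necessary and sends a minimizing message. At all other steps, the speaker follows $P$.

Let $K$ count these interventions. Then $e^{\theta K}v(h)$ is a martingale, so
$$\mathbb E\big[e^{\theta K}(\mathbf 1_A+\eta^2)\big]\le\eta .$$
Thus $\Pr[A]\le\eta$, and $\Pr[K>2\sqrt{nD}]\le e^{-2D}/\eta\le\eta$. With at most $2\sqrt{nD}$ corruptions, the attacker avoids $A$ with probability at least $1-\delta$.

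Suppose next that $v(\mathrm{root})>\eta$. Since $\mathbb E_mv(hm)\ge v(h)$, there is a level $\kappa(h)\ge v(h)$ such that $\mathbb E_m\min\{v(hm),\kappa(h)\}=v(h)$. Use rule (12) with
$$\rho(m|h)=\frac{\min\{v(hm),\kappa(h)\}}{v(h)} .$$
By (17), $\rho\ge e^{-\theta}$. Telescoping gives $L\le(\mathbf 1_A+\eta^2)/\eta\le e^D$, and hence $Q(A^c)\le\eta$. By (15), more than $7\sqrt{nD}$ corruptions are needed with probability at most $\eta/2$. So the attacker reaches $A$ within this budget with probability at least $1-\delta$.

This proves part (a) of the following theorem.

*Theorem 3:* For every protocol and every target $A$, an adaptive attacker without preview can give one of $A$ and $A^c$ probability at least

(a) $1-\delta$, with at most $7\sqrt{n\ln(4/\delta)}$ corruptions, for any $\delta\in(0,1)$;

(b) $\dfrac12+\dfrac{k}{4000\sqrt n}$, with at most $2k-1$ corruptions, for any integer $1\le k\le\sqrt n$.

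Consequently, there is an absolute constant $c>0$ such that every budget $k\ge1$ achieves probability at least $\Phi(ck/\sqrt n)$.

**Proof** Part (b) and the final statement are proved in the Appendix.

*Remark on optimality:* Let $n$ be odd, and let the outcome be the majority of $n$ fair bits. No attacker gives either outcome probability above $\Pr[\mathrm{Bin}(n,1/2)>n/2-k]$. For $1\le k\le n/4$, this is $\Phi(O(k/\sqrt n))$. Throughout this range, only the constant $c$ in Theorem 3 can be improved.

**TABLE I. Summary of the three attacks**

| Result | Preview | Outcome chosen by attacker | Guarantee | Shown to be efficient |
|---|---|---|---|---|
| Theorem 1 | yes | yes | exact for all $n,k,\mu$ | no |
| Theorem 2 | yes | yes | budget $O(\sqrt{n\log(2/(\mu\delta))})$ | yes |
| Theorem 3 | no | no | optimal up to a constant factor in $k$ | no |

## V. Examples

### A. Federated training

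Let $A$ be the event that the final model misclassifies a chosen input and that no anomaly detector fires during training. The aggregation rule and the detector may be arbitrary functions of the history.

Suppose $n=10^4$ and $P(A)=0.01$. The normal approximation in Corollary 1(a) indicates that about $465$ strongly adaptive corruptions raise this probability to $0.99$. The explicit bound of Corollary 1(b) shows that $607$ suffice. Neither number depends on how long training lasts. For $607$ clients chosen in advance, the bound of [3] gives about $0.013$.

Corollary 1(c) also limits defenses. To keep an outcome below probability $1/2$ when a fraction $\alpha$ of the clients can be corrupted, a protocol must make its honest probability at most $(e^{\alpha}(1-\alpha))^n$. The relay attains this exponential rate.

### B. The value of interaction

Take $\mu=1/2$ and $k=z\sqrt n$. As $n\to\infty$, the optimal strongly adaptive attack on majority succeeds with probability $\Phi(2z)$, while the optimal attack on the limiting relay succeeds with probability $\Phi(z)$. Interaction can therefore double the number of corruptions needed to reach a given target. By Theorem 1, it can do no more.

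The theorem is also exact for small systems. For $n=2$, $k=1$ and $\mu=1/2$, equation (2) gives $x_\mu\approx1.678$. Hence $V(2,1,1/2)=1-e^{-x_\mu}\approx0.813$.

## VI. Conclusion

We have determined the exact worst-case effect of strongly adaptive client corruptions on multi-round protocols: each corruption lowers a Poisson threshold by one. We have also given an efficient attack whose budget does not grow with the number of rounds, and shown that majority is optimal up to a constant factor against attackers without preview.

The results assume public messages, so they do not cover protocols that hide individual updates. Theorem 2 also needs samples of honest continuations, which may be expensive when clients reuse private data. The sharp constant in Theorem 3, and efficient versions of Theorems 1 and 3, remain open.

## Appendix

**Proof of Theorem 3(b):** Let $c_0=1/4000$ and $\gamma=c_0k/\sqrt n$.

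*Making steep steps rare.* An *intervention* fixes one message to a chosen valid value, and costs at most one corruption. Let $v_j$ be the least probability of $A$ attainable with at most $j$ interventions. If $v_0\ge1/2+\gamma$ or $v_k\le1/2-\gamma$, we are done. Otherwise, some $j<k$ satisfies
$$v_j-v_{j+1}\le2c_0/\sqrt n,\qquad |v_j-1/2|<\gamma .$$

A deterministic optimal strategy with $j$ interventions defines a new protocol $P'$, in which the intervened messages are deterministic. An attack on $P'$ with $k$ corruptions gives an attack on $P$ with at most $k+j\le2k-1$ corruptions. It therefore suffices to raise the probability of $A$ in $P'$ by $2\gamma$.

Let $M(h)=P'(A|h)$ and $M_0=v_j$. Call $h$ *steep* if some child in $P'$ has $M(hm)<M(h)-1/\sqrt n$. One further intervention, at the first steep history, lowers the probability of $A$ by at least $P'(\text{a steep history is reached})/\sqrt n$. By the choice of $j$, a steep history is reached with $P'$-probability at most $2c_0$.

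*The attack.* Put $\eta=k/(48\sqrt n)$ and $L(h)=1+\eta(M(h)-M_0)$, so that $L\ge1/2$. Apply rule (12) to $P'$ with $\rho(m|h)=L(hm)/L(h)$, and let
$$\lambda(h)=\sum_i\big(1-a_i/L_i\big).$$
Let $T$ be the first history that is steep, is a leaf, or has $\lambda>k/2$. The attacker stops at $T$, or earlier if a $(k+1)$st corruption is called for. After it stops, all clients follow $P'$.

*The stopping time is often a leaf.* Before $T$ we have $\rho\ge1-2\eta/\sqrt n$. Therefore, at $T$,
$$1-a_i/L_i\le2\eta/\sqrt n+\ln(L_i/I_i).$$
Let $X_i$ be the running sum of $\rho-1$ over the messages of client $i$, and let $X_i^*$ be its largest absolute value along the run. Since $\ln\rho\le\rho-1$, we have $\ln(L_i/I_i)\le2X_i^*$.

Under $P'$, each $X_i$ is a martingale, and
$$\sum_i\mathbb E_{P'}X_{i,\mathrm{end}}^2\le4\eta^2\,\mathbb E_{P'}(M_{\mathrm{end}}-M_0)^2\le\eta^2 .$$
Doob's inequality and Cauchy–Schwarz give $\sum_i\mathbb E_{P'}X_i^*\le2\eta\sqrt n$. Hence $\mathbb E_{P'}\lambda(T)\le6\eta\sqrt n=k/8$. By Markov's inequality, $T$ is a leaf with $P'$-probability at least $1-1/4-2c_0\ge1/2$. Since $M_0\in[1/3,2/3]$,
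$$\mathbb E_{P'}(M(T)-M_0)^2\ge1/18.\tag{18}$$

*The gain.* The increase in the probability of $A$ is the total expected drift of $M$ under the attack. Fix a history $h$ before $T$, with speaker $i$, and let $\sigma^2(h)$ be the variance of $M(hm)$ under $P'(\cdot|h)$. We may assume $\sigma^2(h)>0$, in which case $\tilde a_i<L_i$.

The drift at $h$ is zero unless $i$ is corrupted and the attack is still running. In that case, (13) gives drift
$$\frac{L_i}{L_i-\tilde a_i}\cdot\frac{\eta\,\sigma^2(h)}{L(h)} .$$
By (14), this case has probability
$$P'(h)\,(L_i-\tilde a_i)\,\frac{L(h)}{L_i}\,\pi(h).$$
Here $\pi(h)$ is the probability that at most $k-1$ of the other clients are corrupted, when each client $l$ is corrupted independently with probability $1-a_l/L_l$. Since $\lambda(h)\le k/2$, Markov's inequality gives $\pi(h)\ge1/2$.

Summing over $h$ and using (18), the gain is at least
$$\frac\eta2\sum_{h\text{ before }T}P'(h)\,\sigma^2(h)=\frac\eta2\,\mathbb E_{P'}(M(T)-M_0)^2\ge\frac{\eta}{36}\ge2\gamma .$$
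This proves (b).

*All budgets.* Given a budget $k\ge1$, let $z=k/\sqrt n$. If $z\ge14$, part (a) gives probability at least $1-4e^{-z^2/49}$. If $z<14$, apply (b) with $k'=\min\{\lceil k/2\rceil,\lfloor\sqrt n\rfloor\}$. Then $2k'-1\le k$ and $k'\ge k/28$, so the probability is at least $1/2+z/112000$. Both bounds are at least $\Phi(cz)$ for a sufficiently small absolute constant $c$. $\square$

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[2] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," in *NeurIPS*, 2017.

[3] S. Mahloujifar, M. Mahmoody, and A. Mohammed, "Universal multi-party poisoning attacks," in *ICML*, 2019.

[4] O. Etesami, S. Mahloujifar, and M. Mahmoody, "Computational concentration of measure: Optimal bounds, reductions, and more," in *SODA*, 2020.

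[5] S. Mahloujifar and M. Mahmoody, "Can adversarially robust learning leverage computational hardness?" in *ALT*, 2019.

[6] O. Etesami, J. Gao, S. Mahloujifar, and M. Mahmoody, "Polynomial-time targeted attacks on coin tossing for any number of corruptions," in *TCC*, 2021.

[7] M. Ben-Or and N. Linial, "Collective coin flipping, robust voting schemes and minima of Banzhaf values," in *FOCS*, 1985.

[8] D. Lichtenstein, N. Linial, and M. Saks, "Some extremal problems arising from discrete control processes," *Combinatorica*, vol. 9, 1989.

[9] S. Goldwasser, Y. T. Kalai, and S. Park, "Adaptively secure coin-flipping, revisited," in *ICALP*, 2015.

[10] Y. T. Kalai, I. Komargodski, and R. Raz, "A lower bound for adaptively-secure collective coin-flipping protocols," in *DISC*, 2018.

[11] H. A. Khorasgani, H. K. Maji, and M. Wang, "Optimally-secure coin-tossing against a Byzantine adversary," in *ISIT*, 2021.

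[12] I. Haitner and Y. Karidi-Heller, "A tight lower bound on adaptively secure full-information coin flip," in *FOCS*, 2020.

[13] L. E. Dubins and D. Gilat, "On the distribution of maxima of martingales," *Proc. Amer. Math. Soc.*, vol. 68, 1978.

[14] J. Azéma and M. Yor, "Une solution simple au problème de Skorokhod," in *Séminaire de Probabilités XIII*, 1979.

[15] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.
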